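\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\X{\mathcal{X}}
\def\ii{\mathbf{i}}
\def\eps{\epsilon}
\def\TV{d_{\mathrm{TV}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\title{Fitting Mixture Models and Hidden Markov Models\\ Is Hard with Any Number of Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods fit mixture models and hidden Markov models (HMMs) in polynomial time under rank conditions. One might hope to drop these conditions when the data really come from the model, only the distribution has to be matched, and the fitted model may be far larger than the true one. This work rules that out. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm given samples from an HMM can output an HMM of any size, or indeed any sum-product network, within total variation distance $0.99$. Under the same assumption, mixtures of $k$ axis-aligned Gaussians in $\R^d$ cannot be fitted to accuracy $\eps$ in time $\poly(d,k,1/\eps)$ by any number of Gaussians with arbitrary covariances. Similar results hold for mixtures of binary product distributions, and for identity-covariance mixtures fitted by axis-aligned ones. Under the randomized exponential time hypothesis, the three mixture problems remain hard at distance $0.99$. The proofs combine zero-knowledge proofs with statistics that a latent variable model can shift but cannot sharpen.
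\end{abstract}

\section{Introduction}

Anandkumar, Hsu, and Kakade (2012) showed that low-order moments determine the parameters of multi-view mixture models and HMMs, and that linear algebra recovers them efficiently. Their method needs well-conditioned parameter matrices. Some assumption of this kind is unavoidable for parameter recovery, because very different parameters can give almost the same distribution.

That obstruction disappears if we ask only for \emph{some} model that fits, since polynomially many samples then suffice. The search can be eased further by \emph{over-parameterization}: one fits many more components than the data require, or uses full covariances in place of diagonal ones, or replaces a chain of hidden states by a richer latent structure. It is natural to ask whether EM, a moment method, or any other efficient procedure succeeds on all well-specified inputs once it has this freedom.

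This work gives a negative answer for the following four problems.
\begin{center}\small
\begin{tabular}{c|l|l}
& Source of the data ($k$ components or states) & Permitted output (any size)\\\hline
(P) & mixture of product distributions on $\{\pm1\}^d$ & mixture of product distributions\\
(S) & mixture of identity-covariance Gaussians & mixture of axis-aligned Gaussians\\
(G) & mixture of zero-mean axis-aligned Gaussians & mixture of arbitrary Gaussians\\
(H) & HMM over a finite alphabet & sum-product network
\end{tabular}
\end{center}
The outputs in (H) include all HMMs, latent tree models, and latent graphical models of bounded treewidth. We show that (H) is NP-hard even at total variation distance $0.99$ (Theorem~\ref{thm:hmm}), and that the other three problems are NP-hard at distance $1/k$ (Theorem~\ref{thm:np}). Under the randomized exponential time hypothesis (ETH), those three need superpolynomial time at distance $0.99$, and time $k^{\Omega(\log k/\log\log k)}$ at distance $1/k$ (Theorem~\ref{thm:eth}).

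A reduction from satisfiability faces two difficulties. First, it must supply samples from a true model whose parameters encode a satisfying assignment, without knowing one. We encode a zero-knowledge proof of satisfiability so faintly that each sample depends on only a few of its bits. Second, it must stop a much larger model from imitating the data without encoding an assignment. For each class of outputs, we find a statistic whose law the permitted models can translate but cannot make narrower. This forces even an exponentially large model to commit to assignments.

\subsection{Related work}

\noindent{\bf Algorithms without rank conditions}.
Diakonikolas and Kane (2020) solve (S) in time $\poly(dk/\eps)+(k/\eps)^{O(\log^2k)}$, using an over-parameterized identity-covariance mixture. Polynomial time is possible if the output may be an arbitrary sampler. This was shown by Diakonikolas and Kane (2025) for bounded means and by Do and Dao (2026) in general. Our results show that such samplers cannot be converted efficiently into axis-aligned mixtures, and that under ETH the complexity of (S) is quasi-polynomial and no better. For (P), see Feldman, O'Donnell, and Servedio (2005) and Chen and Moitra (2019).

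\smallskip\noindent{\bf Average-case lower bounds}.
HMMs can encode noisy parities (Mossel and Roch, 2006), and product mixtures can encode decision trees (Feldman et al., 2005). General Gaussian mixtures are hard for statistical query algorithms (Diakonikolas, Kane, and Stewart, 2017) and under lattice assumptions (Bruna et al., 2021; Gupte et al., 2022). These results allow outputs of any form, which ours do not. In exchange, they restrict the algorithm or assume more than $\mathrm{NP}\ne\mathrm{RP}$. No bound of that kind can apply to (S), whose distributions are easy to learn.

\smallskip\noindent{\bf Worst-case lower bounds}.
Maximum likelihood is NP-hard for probabilistic automata (Abe and Warmuth, 1992) and spherical Gaussian mixtures (Tosh and Dasgupta, 2018), on adversarial data and with the model size prescribed. Bresler, Gamarnik, and Shah (2014) and Montanari (2015) prove hardness for estimators that see moments instead of samples. For labeled examples under adversarial input distributions, Pitt and Warmuth (1993) and Alekhnovich et al.\ (2008) prove hardness that survives enlarging the hypothesis, and Blanc et al.\ (2025) derive sample--time tradeoffs from the hardness of NP.

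\smallskip\noindent{\bf Zero-knowledge proofs}.
Zero-knowledge probabilistically checkable proofs were introduced by Kilian, Petrank, and Tardos (1997). Gur, O'Connor, and Spooner (2025) obtained perfect zero knowledge with constantly many queries, and Park and Fan (2026) obtained quasilinear length. We include a direct proof of the version that we use, and claim no novelty for its parameters. The idea of simulating noisy observations from a few exact ones comes from leakage-resilient cryptography (Duc, Dziembowski, and Faust, 2014).

\subsection{Outline}

Section~\ref{sec:warm} shows how to simulate the data and explains why over-parameterization is an obstacle. Section~\ref{sec:general} gives a general condition under which a fitted model certifies satisfiability. Section~\ref{sec:apps} applies it to the four problems. The appendices verify the condition and construct the zero-knowledge proofs.

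\subsection{Notations}

We write $[n]:=\{1,\dotsc,n\}$ and $\ii:=\sqrt{-1}$. Total variation distance is $\TV$, and $\chi^2(P\|Q):=\E_Q(dP/dQ)^2-1$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. Boolean variables take values in $\{\pm1\}$. A clause is a set of one to three literals $(i,b)$ on distinct variables, and $y$ satisfies it if $y_i=b$ for one of them. By ETH we mean that no randomized algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane, 2001). Throughout, $m$ is sufficiently large.

\section{Warm-up: hiding a proof in a mixture}\label{sec:warm}

\subsection{Setting}

A \emph{learner} receives $k$, $d$, $\eps$, and independent samples from an unknown source $P$ with at most $k$ components or states. In (H), a sample is a sequence of length $d$ over a known alphabet. With probability at least $2/3$, the learner must write down the parameters of a permitted output $\hat P$ with $\TV(\hat P,P)\le\eps$. The \emph{size} of $\hat P$ is its number of components or network nodes. It is limited only by the running time.

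Learners are randomized Turing machines that may read as many digits of a sample as they wish. The real operations in our reductions are Gaussian sampling and the evaluation of explicit elementary functions. They can be performed with exponentially small error in polynomial time, and all our thresholds have slack, so we ignore rounding.

\subsection{Formulas with private solutions}

\begin{proposition}\label{prop:zk}
Fix $\alpha\in(0,1/2)$. A 3-CNF formula $\varphi$ with $m$ clauses can be transformed in polynomial time into a 3-CNF formula $\psi$ with $n\in[m,m^{1+\alpha}]$ variables and $M\le m^{1+\alpha}$ clauses, in which each variable occurs at most $\Delta\le m^\alpha$ times. With $g:=\lceil m^{1-\alpha}\rceil$, the following hold.
\begin{enumerate}
\item If $\varphi$ is unsatisfiable, every assignment violates at least $g$ clauses of $\psi$.
\item If $\varphi$ is satisfiable, there is a distribution $\nu$ on satisfying assignments of $\psi$ whose marginal on any set $T$ of fewer than $g$ variables is sampled exactly by a polynomial-time algorithm $\mathrm{Sim}(\varphi,T)$.
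\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:zk}.

\subsection{Sampling without a satisfying assignment}

Let $P_+$ and $P_-$ be distributions on a space $\X$ with $\TV(P_+,P_-)\le2\delta$. Assume that we can sample them and compute their densities $p_\pm$. For $y\in\{\pm1\}^n$, let
\[ P_y:=P_{y_1}\otimes\dotsb\otimes P_{y_n}. \]
We call the $n$ parts of a sample $x=(x_1,\dotsc,x_n)$ its \emph{blocks}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\textbf{Algorithm A} (one simulated sample, with parameter $t<g$)
\begin{enumerate}
\item Independently for each $i\in[n]$, draw $(x_i^+,x_i^-)$ from a maximal coupling of $P_+$ and $P_-$.
\item Let $T:=\{i:x_i^+\ne x_i^-\}$. If $|T|>t$, return $x^+$.
\item Draw $y_T$ from $\mathrm{Sim}(\varphi,T)$. Return $x_i^{y_i}$ in each block $i\in T$, and the common value in every other block.
\end{enumerate}
\end{minipage}}
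\end{center}

For Step 1, draw $x^+\sim P_+$ and set $x^-=x^+$ with probability $\min\{1,(p_-/p_+)(x^+)\}$. Otherwise, draw from $P_-$ until a draw is accepted, with acceptance probability $\max\{0,1-p_+/p_-\}$. This takes at most two draws in expectation.

\begin{lemma}\label{lem:sim}
If $\varphi$ is satisfiable, there is a distribution $\nu'$ on at most $k_0:=\sum_{j\le t}\binom nj$ satisfying assignments of $\psi$ such that the output of Algorithm A is within total variation distance $\binom nt(2\delta)^t$ of $\sum_y\nu'(y)P_y$.
\end{lemma}
\begin{proof}
Apply Carath\'eodory's theorem to the vectors $(\prod_{i\in S}y_i)_{1\le|S|\le t}\in\R^{k_0-1}$. This gives $\nu'$, supported on at most $k_0$ points of the support of $\nu$, with the same marginals as $\nu$ on all sets of at most $t$ variables. To sample the mixture exactly, perform Step 1, draw $y\sim\nu'$ independently, and return $(x_i^{y_i})_{i\in[n]}$. Given Step 1, the result depends only on $y_T$. It therefore has the same conditional law as the output of Algorithm A when $|T|\le t$. A union bound gives $\Pr[|T|>t]\le\binom nt(2\delta)^t$.
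\end{proof}

The number of components does not depend on $\delta$. By decreasing $\delta$, we can make the simulation undetectable with any prescribed polynomial number of samples.

\subsection{A test, and how a richer model evades it}

Take $P_\pm=N(\pm\delta,1)$. If $x\sim N(\mu,v)$ and $b\in\{\pm1\}$, then
\[ \E\bigl[1-\sqrt e\cos(x-b\delta)\bigr]=1-e^{(1-v)/2}\cos(\mu-b\delta). \]
For $v=1$, this quantity is nonnegative, vanishes under $P_b$, and cannot vanish for both signs. Multiply these tests over the literals of each clause and sum over the clauses. The result has mean zero under the true mixture. Under any identity-covariance Gaussian its mean is nonnegative, and it is zero only if the mean vector encodes a satisfying assignment.

The argument collapses if the learner may reduce $v$ by about $\delta^2$, since the expectations can then be negative. We need statistics that the permitted outputs cannot narrow in this way.

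\section{A reduction for general latent variable models}\label{sec:general}

\subsection{General setting}

Let $w\ge n$ be a large power of two; asymptotic notation refers to $w\to\infty$. Let $\delta\in[1/w,1/16]$ be a power of two, and set
\[ \omega:=\delta^2,\qquad\eta:=w^{-15},\qquad D:=w^{100}. \]
Each block will have $D$ coordinates, so $d=nD$. Besides $P_\pm$, we choose a reference distribution $P_0$ on $\X$ and an efficiently computable function $\zeta\colon\X\to\mathbb C$ with $|\zeta|\le2$. Write $\zeta^+:=\zeta$ and $\zeta^-:=\bar\zeta$, and let $P_0^n$ be the $n$-fold product of $P_0$.

A distribution $H$ on $\X^n$ \emph{has phases} $\theta\in\R^n$ if
\begin{equation}\label{eq:phases}
\Bigl|\E_H\prod_{i\in U}\zeta^{\sigma_i}(x_i)-\prod_{i\in U}e^{\ii\sigma_i\theta_i}\Bigr|\le\eta
\quad\text{for all $U\subseteq[n]$ with $|U|\le6$ and all $\sigma\in\{\pm1\}^U$.}
\end{equation}

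\begin{condition}[Rigidity]\label{cond:rigid}\leavevmode
\begin{enumerate}
\item $\chi^2(P_\pm\|P_0)\le4\delta^2$, and each $P_y$ has phases $\omega y$.
\item Every permitted output of size at most $e^w$ is a sum $\hat P_1+\hat P_2+\hat P_3$ of nonnegative measures. Here $\hat P_1$ is a nonnegative combination of distributions that have phases, $\hat P_2$ is supported on an event $A$ with $P_0^n(A)\le e^{-3w}$, and $\hat P_3$ has mass at most $\eta$.
\item Permitted outputs can be sampled, and their densities evaluated, in polynomial time.
\end{enumerate}
\end{condition}

Since $\TV\le\frac12\sqrt{\chi^2}$, the first part implies $\TV(P_+,P_-)\le2\delta$. The decomposition in the second part is never computed.

\subsection{The clause statistic and its moments}

Let $\psi$ have $n$ variables and $M\le w$ clauses, with each variable in at most $\Delta$ clauses. For an integer $g\ge1$, define
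\[
F(x):=\sum_{C\in\psi}\prod_{(i,b)\in C}\Bigl(1-\mathrm{Re}\bigl(e^{-\ii b\omega}\zeta(x_i)\bigr)\Bigr),\quad
\Phi(\theta):=\sum_{C\in\psi}\prod_{(i,b)\in C}\bigl(1-\cos(\theta_i-b\omega)\bigr),\quad
\gamma:=\frac{g\omega^6}{27}.
\]
Note that $|F|\le27M$ and $M\eta\le w^{-14}=o(\gamma)$.

\begin{lemma}\label{lem:moments}
If $H$ has phases $\theta$, then $|\E_HF-\Phi(\theta)|\le8M\eta$ and $\var_HF=O(\Delta M)$. If $y$ satisfies $\psi$, then $\Phi(\omega y)=0$. If every assignment violates at least $g$ clauses, then $\Phi(\theta)\ge\gamma$ for all $\theta$.
\end{lemma}
\begin{proof}
Each factor in $F$ is a combination of $1$, $\zeta^+$, and $\zeta^-$ whose coefficients have total modulus $2$. By \eqref{eq:phases}, a product of $j\le6$ factors on distinct blocks has expectation within $2^j\eta$ of the corresponding product of terms $1-\cos(\theta_i-b\omega)$. This gives the mean. It also shows that clauses on disjoint variables have covariance $O(\eta)$. At most $3\Delta M$ ordered pairs of clauses overlap, and each has covariance at most $27^2$. Thus $\var_HF=O(\Delta M+M^2\eta)=O(\Delta M)$.

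If $y$ satisfies $\psi$, every term of $\Phi(\omega y)$ has a zero factor. For general $\theta$, let $y_i$ be a sign $b$ that minimizes $1-\cos(\theta_i-b\omega)$. The values for the two signs sum to $2-2\cos\theta_i\cos\omega$, so the value for $-y_i$ is at least $1-\cos\omega\ge\omega^2/3$. Each clause violated by $y$ therefore contributes at least $\omega^6/27$, and all other terms are nonnegative.
\end{proof}

\subsection{Main result: a fitted model certifies satisfiability}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\textbf{Algorithm B} (audit of a fitted model $\hat P$)
\begin{enumerate}
\item Let $L:=\{x:(d\hat P/dP_0^n)(x)\le e^{2w}\}$ and $B:=L\cap\{F\le\gamma/2\}$.
\item From $\poly(w)$ samples of $\hat P$, estimate $\hat P(L^c)$, $\hat P(B)$, and $\E_{\hat P}F$ to within $\eta$, with failure probability at most $0.01$.
\item \emph{Accurate mode:} accept if the estimates of $\hat P(L^c)$ and $\E_{\hat P}F$ are at most $3\eta$ and $\gamma/2$, respectively.

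\emph{Weak mode:} accept if the estimate of $\hat P(B)$ is at least $0.005$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:audit}
Assume Condition~\ref{cond:rigid}, and let $\hat P$ be a permitted output of size at most $e^w$. In the accurate mode, let $\eps\le\eta$. In the weak mode, let $\eps=0.99$ and assume $\Delta M=o(\gamma^2)$. With probability at least $0.99$, Algorithm B
\begin{enumerate}
\item accepts if $\TV(\hat P,P)\le\eps$ for some mixture $P$ of distributions $P_y$ with $y$ satisfying $\psi$;
\item rejects if every assignment violates at least $g$ clauses of $\psi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume that the estimates are accurate. Markov's inequality gives $P_0^n(L^c)\le e^{-2w}$, so by Cauchy--Schwarz,
\[ P_y(L^c)\le\bigl((1+4\delta^2)^ne^{-2w}\bigr)^{1/2}\le\eta. \]
Also $\hat P_2(L)\le\hat P(L\cap A)\le e^{2w}e^{-3w}\le\eta$.

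Consider the accurate mode. In the first case, $\hat P(L^c)\le2\eta$ and $\E_{\hat P}F\le8M\eta+54M\eps=o(\gamma)$, so the algorithm accepts. In the second case, suppose the test of $L^c$ passes. Then $\hat P(L^c)\le4\eta$, so $\hat P_2+\hat P_3$ has mass at most $6\eta$. Lemma~\ref{lem:moments} gives
\[ \E_{\hat P}F\ge(1-6\eta)(\gamma-8M\eta)-162M\eta=(1-o(1))\gamma, \]
so the other test fails.

In the weak mode, apply Chebyshev's inequality to each distribution with phases. In the first case, every satisfying $y$ has $P_y(B)=1-o(1)$, so $\hat P(B)\ge0.01-o(1)$. In the second case, $\hat P(B)\le\hat P_1(F\le\gamma/2)+2\eta=O(\Delta M/\gamma^2)+2\eta=o(1)$.
\end{proof}

\noindent{\bf On the complete reduction}.
Given $\varphi$, run the learner on samples from Algorithm A. Reject if it exceeds its time or sample bound, or returns something other than a permitted output. Otherwise, run Algorithm B. Suppose that the mixture in Lemma~\ref{lem:sim} is a valid source, that the learner uses at most $k^s$ samples, and that the simulation error per sample is at most $k^{-s-1}$. Then a satisfiable $\varphi$ is accepted with probability at least $0.65-o(1)$, and an unsatisfiable one with probability at most $0.01$. If this takes polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ by self-reducibility.

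\section{Applications}\label{sec:apps}

\subsection{Gaussian mixtures and mixtures of product distributions}

We spread each bit of the proof over $D$ coordinates. Under $P_\pm$, the coordinates of a block are independent with the laws below, and $P_0$ is obtained by setting $\delta=0$.
\begin{center}
\begin{tabular}{c|l|l}
& Law of a coordinate & Statistic $u$ of a block $z$\\\hline
(P) & sign with mean $\pm\delta/\sqrt D$ & $\sum_jz_j/\sqrt D$\\
(S) & $N(\pm\delta/\sqrt D,\,1)$ & $\sum_jz_j/\sqrt D$\\
(G) & $N\bigl(0,\,(1\pm\delta/\sqrt{2D})^2\bigr)$ & $(\|z\|^2-D)/\sqrt{2D}$
\end{tabular}
\end{center}
Let $\zeta:=e^{\ii\delta u}/\E_{P_0}e^{\ii\delta u}$. Under $P_0$, the statistic $u$ has mean $0$ and variance $1$, so $|\zeta|\le(1-\delta^2/2)^{-1}\le2$. We may assume that output Gaussians are nonsingular, since replacing a singular one by $N(0,I)$ cannot increase the distance to our sources.

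\begin{proposition}\label{prop:mix}
These choices satisfy Condition~\ref{cond:rigid} for (P), (S), and (G).
\end{proposition}

The reason is that a component which noticeably narrows $u$ must be nearly singular to $P_0^n$, so much so that $e^w$ such components still miss the data. The proof is in Appendix~\ref{app:mix}.

\begin{theorem}\label{thm:np}
Unless $\mathrm{NP}=\mathrm{RP}$, none of (P), (S), and (G) has a learner that runs in time $\poly(d,k,1/\eps)$. This holds even for $d\le k$ and $\eps=1/k$.
\end{theorem}
\begin{proof}
Suppose the learner takes time at most $k^s$ on such inputs, for an integer $s\ge1$. Apply Proposition~\ref{prop:zk} with $\alpha=1/4$. Let $t:=101(s+1)+1$, let $w$ be the least power of two that is at least $m^{2t}$, and set $\delta:=1/w$ and $k:=w^{101}$. Then $k_0\le(n+1)^t\le w\le k$, $d\le k$, and $1/k\le\eta$. The simulation error is at most $(2n/w)^t\le w^{1-t}=k^{-s-1}$, and the output has size at most $k^s\le e^w$. The reduction in accurate mode decides $\varphi$ in polynomial time.
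\end{proof}

\begin{theorem}\label{thm:eth}
There are constants $c,C>0$ such that, under ETH, the following hold for each of (P), (S), and (G).
\begin{enumerate}
\item No learner achieves $\eps=0.99$ in time $\poly(k)$, even for $d\le(\log k)^C$.
\item No learner achieves $\eps=1/k$ for $d\le k$ in time $k^{c\log k/\log\log k}$.
\item For each fixed integer $s\ge1$, no learner achieves $\eps=1/k$ for $d\le k$ with $k^s$ samples in time $\exp(k^{c/s})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, suppose the time is at most $k^s$. Take $\alpha:=1/(400(s+1))$ and $t:=g-1$. Choose powers of two $\delta\in[m^{-1/50}/2,\,m^{-1/50}]$ and $w\in[m^2,2m^2]$, and let $k:=\lfloor m^{4\alpha t}\rfloor$. Since $2en/t\le m^{3\alpha}$, we have $k_0\le(en/t)^t\le k$. The simulation error is at most
\[ (2\delta en/t)^t\le m^{(3\alpha-1/50)t}\le m^{-t/100}\le k^{-s-1}. \]
Moreover, $\gamma^2=\Omega(m^{2-2\alpha-24/50})$ and $\Delta M\le m^{1+2\alpha}$, so the weak mode applies. We have $d=O(m^{202})$ and $\log k\ge\sqrt m$, so $d\le(\log k)^C$. The output size and the total running time are $\exp(O(m^{1-\alpha}\log m))$. This is below $e^w$ and contradicts ETH.

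For the other claims, use the parameters from the proof of Theorem~\ref{thm:np}. They are valid for all $s\le m^{1/3}$, because $t<g$ still holds, and they give $\log k=\Theta(s\log m)$. For $s=\lfloor m^{1/3}\rfloor$ and small $c$, we have $c\log k/\log\log k\le s$, and the reduction takes time $k^{O(s)}=\exp(O(m^{2/3}\log m))$. For fixed $s$ and small $c$, we have $k^{c/s}\le\sqrt m$, and the reduction takes time $\exp(O(\sqrt m))$. In both cases the output size is below $e^w$, and ETH is contradicted.
\end{proof}

\noindent{\bf On the mixing weights}.
Theorem~\ref{thm:np} does not depend on rare components. It also holds for sources with equal weights (Appendix~\ref{app:finish}).

\smallskip\noindent{\bf On what remains open}.
We do not know whether the mixture problems are NP-hard at constant accuracy, or whether identity-covariance sources can be fitted efficiently by Gaussians with full covariances.

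\subsection{Hidden Markov models}

A \emph{sum-product network} (Poon and Domingos, 2011) is a directed acyclic graph in which each node computes a nonnegative function of a set of coordinates, called its \emph{scope}. A leaf is a constant or a tabulated function of one coordinate. A sum node takes a nonnegative combination of children with the same scope. A product node multiplies two children with disjoint scopes. The root computes a probability mass function on $[q]^d$. Such networks can be evaluated and sampled in polynomial time. Variable elimination converts an HMM, a latent tree model, or a discrete latent graphical model of bounded treewidth into a network of polynomial size.

The statistics of the previous section are useless here, because an HMM can track a sum and steer it. We count repeated symbols instead. A model of limited size can plant a repetition, but it cannot remember enough symbols to prevent the accidental ones.

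Let $q:=\delta^2D^2/2$ and $\X:=[q]^D$. A \emph{collision} is a pair of coordinates in one block that carry the same symbol, and $J$ denotes the number of collisions in a block. Let $P_0=P_-$ be uniform. Under $P_+$, a uniformly random pair of coordinates receives a common uniform symbol, and the other coordinates are independent and uniform. Set
\[ \lambda:=\binom D2\Big/q\in\bigl[\tfrac12\delta^{-2},\,\delta^{-2}\bigr],\qquad
\tau_\pm:=e^{\pm2\ii\omega}-1,\qquad
\zeta:=\exp\bigl(\ii\omega(2J-1)-\lambda\tau_+\bigr). \]
Then $\lambda|\tau_\pm|\le2$ and $|\zeta|=e^{\lambda(1-\cos2\omega)}\le e^{2\omega}\le2$.

\begin{proposition}\label{prop:hmm}
These choices satisfy Condition~\ref{cond:rigid} for sum-product networks.
\end{proposition}

The proof is in Appendix~\ref{app:hmm}.

\begin{theorem}\label{thm:hmm}
Unless $\mathrm{NP}=\mathrm{RP}$, there is no learner that runs in time $\poly(k,d,q)$ and, given sequences of length $d$ from a time-homogeneous HMM with $k$ states and $q$ symbols, outputs a sum-product network within total variation distance $0.99$ of their law. The same holds for binary HMMs when the output is a binary HMM with any number of states.
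\end{theorem}
\begin{proof}
Suppose the time is at most $k^s$ when $d,q\le k$. Apply Proposition~\ref{prop:zk} with $\alpha=1/4$ to obtain a formula $\psi_0$ with $n_0$ variables and $M_0$ clauses. Let $t:=27(502(s+1)+1)$, and let $1/\delta$ be the least power of two that is at least $m^{2t}$. Set
\[ R:=\delta^{-26},\qquad w:=\delta^{-27},\qquad k:=w^{502}. \]
Let $\psi$ consist of $R$ copies of $\psi_0$ on disjoint variables, so that $n,M\le w$. If $\varphi$ is unsatisfiable, every assignment violates at least $R$ clauses of $\psi$. We therefore audit with $\gamma=R\delta^{12}/27$. Since $\Delta M\le RM_0^2\le R/\delta$ and $\gamma^2=R\delta^{-2}/729$, the weak mode applies.

Simulate a sequence by concatenating $R$ independent outputs of Algorithm A for $\psi_0$. If $\varphi$ is satisfiable, its law is within $R(2n_0\delta)^t\le\delta^{t-27}=k^{-s-1}$ of
\[ P:=\Bigl(\sum_y\nu'(y)P_y\Bigr)^{\otimes R}, \]
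which is a mixture over satisfying assignments of $\psi$.

It remains to realize $P$ as an HMM. The hidden state stores the time, a point $y$ in the support of $\nu'$, a pair of positions, and a symbol. The point $y$ is redrawn at the start of each copy, and the pair and symbol at the start of each block. The chain emits the stored symbol if the current block has $y_i=+1$ and the current position belongs to the stored pair. Otherwise it emits a uniform symbol. There are at most $d\,k_0D^2q\le w^{101+1+200+200}=k$ states. The reduction thus decides $\varphi$ in polynomial time.

For the binary statement, write each symbol with $\log_2q$ bits. This multiplies the number of states of the source by $\log_2q$. A binary HMM returned by the learner, read in groups of $\log_2q$ bits, is a network over $[q]$ of polynomial size.
\end{proof}

\noindent{\bf On the source of the hardness}.
Each reduction possesses an explicit sampler that is within $k^{-s-1}$ of the source, and the proofs are unchanged if the learner is given its code. The difficulty therefore lies in finding a latent variable representation, even when a very accurate generative model is already known.

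\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. \emph{Machine Learning}, 1992.

M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. \emph{JCSS}, 2008.

A. Anandkumar, D. Hsu, and S. Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.

L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. \emph{FOCS}, 1986.

Z. Beerliov\'a-Trub\'iniov\'a and M. Hirt. Perfectly-secure MPC with linear communication complexity. \emph{TCC}, 2008.

V. Bene\v{s}. Optimal rearrangeable multistage connecting networks. \emph{Bell System Technical Journal}, 1964.

G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. \emph{FOCS}, 2025.

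G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. \emph{NIPS}, 2014.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. \emph{STOC}, 2021.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Computing}, 2012.

S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.

I. Damg{\aa}rd, Y. Ishai, and M. Kr{\o}igaard. Perfectly secure multiparty computation and the computational overhead of cryptography. \emph{EUROCRYPT}, 2010.

I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020.

I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. \emph{FOCS}, 2025.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

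Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: from probing attacks to noisy leakage. \emph{EUROCRYPT}, 2014.

J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. \emph{FOCS}, 2005.

M. Franklin and M. Yung. Communication complexity of secure computation. \emph{STOC}, 1992.

J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}, third edition. Cambridge, 2013.

M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Computing}, 2016.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. \emph{FOCS}, 2022.

T. Gur, J. O'Connor, and N. Spooner. A zero-knowledge PCP theorem. \emph{STOC}, 2025.

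M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{J. Cryptology}, 2000.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 2001.

Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. \emph{STOC}, 2007.

J. Kilian, E. Petrank, and G. Tardos. Probabilistically checkable proofs with zero knowledge. \emph{STOC}, 1997.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv preprint, 2014.

A. Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electronic J. Statistics}, 2015.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Annals of Applied Probability}, 2006.

I. Park and C. Fan. Zero knowledge for free up to linear query bounds: quasilinear-size constant-query zero-knowledge PCPs. arXiv:2610.29066, 2026.

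L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. \emph{JACM}, 1993.

H. Poon and P. Domingos. Sum-product networks: a new deep architecture. \emph{UAI}, 2011.

R. Raz and A. Yehudayoff. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. \emph{JCSS}, 2011.

C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. \emph{JMLR}, 2018.
\par}

\appendix

\section{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

The third part of Condition~\ref{cond:rigid} is clear. The value of $1+\chi^2(P_\pm\|P_0)$ is $(1+\delta^2/D)^D$ in (P) and $e^{\delta^2}$ in (S). In (G) it is $(1-a^2)^{-D/2}$, where $1+a$ is the variance of a coordinate and $a^2\le3\delta^2/D$. Each value is at most $e^{2\delta^2}\le1+4\delta^2$.

Let $H$ be a permitted component with mean $\mu\in\R^d$. If it is Gaussian with covariance $\Sigma$, set $\Gamma:=\Sigma^{1/2}-I$. In (P), set $\Gamma:=0$. Call $H$ \emph{near} if $\|\mu\|^2+\|\Gamma\|_{\mathrm F}^2\le w^{33}$.

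\subsection{Near components}

\begin{lemma}\label{lem:near}
Every near component has phases, and $P_y$ has phases $\omega y$.
\end{lemma}
\begin{proof}
We couple $x\sim H$ with $z\sim P_0^n$ and find constants $\beta_i$ such that
\begin{equation}\label{eq:shift}
\E|u(x_i)-u(z_i)-\beta_i|\le w^{-16}\quad\text{for every block $i$.}
\end{equation}
The variables $u(z_i)$ are independent. Replacing each $u(x_i)$ by $u(z_i)+\beta_i$ therefore makes the expectation in \eqref{eq:phases} exactly $\prod_ie^{\ii\sigma_i\delta\beta_i}$, and changes it by $O(w^{-16})$. So \eqref{eq:shift} implies that $H$ has phases $\delta\beta$.

In (P), let $\beta_i$ be the sum of the entries of $\mu$ in block $i$, divided by $\sqrt D$. Couple the coordinates independently so that coordinate $j$ differs with probability $|\mu_j|/2$. The error in \eqref{eq:shift} is centered, and its variance is at most $2\sum_{j\in\text{block }i}|\mu_j|/D\le2\|\mu\|/\sqrt D\le w^{-32}$.

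For Gaussians, let $x:=\mu+z+\Gamma z$. In (S), use the same $\beta_i$. Since $\Gamma$ is diagonal, the error is centered with variance at most $\|\Gamma\|_{\mathrm F}^2/D\le w^{-32}$.

In (G), let $\Pi$ be the projection onto block $i$, and let $\beta_i:=2\tr(\Pi\Gamma)/\sqrt{2D}$. The error multiplied by $\sqrt{2D}$ equals
\[ 2\langle\Pi z,\mu\rangle+2\bigl(z^\top\Pi\Gamma z-\tr(\Pi\Gamma)\bigr)+\|\Pi(\mu+\Gamma z)\|^2. \]
The expected absolute values of these terms are at most $2\|\mu\|$, $2\sqrt2\|\Gamma\|_{\mathrm F}$, and $\|\mu\|^2+\|\Gamma\|_{\mathrm F}^2$. The expected error is thus $O(w^{33-50})$.

In all three cases, $P_y$ is near and has $\beta=\delta y$.
\end{proof}

\subsection{The remaining components}

\begin{lemma}\label{lem:far}
If $H$ is not near, there is an event $A_H$ with $H(A_H)\ge1-\eta$ and $P_0^n(A_H)\le e^{-4w}$.
\end{lemma}
\begin{proof}
Let $h$ and $p$ be the densities of $H$ and $P_0^n$. The event $A_H=\{h>p\}$ satisfies
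\[ P_0^n(A_H)+H(A_H^c)=\int\min\{h,p\}\le\int\sqrt{hp}, \]
so it suffices to bound the last integral by $e^{-4w}$. In (P), the integral equals $\prod_j\frac12(\sqrt{1+\mu_j}+\sqrt{1-\mu_j})\le e^{-\|\mu\|^2/8}$, which is small enough.

For a Gaussian, rotate so that $\Sigma$ is diagonal with entries $s_j^2$. Suppose first that all $s_j\le\sqrt{8w}/\eta$. Then $1+s_j^2\le9w^{31}$, and
\[
\int\sqrt{hp}=\prod_j\sqrt{\frac{2s_j}{1+s_j^2}}\exp\Bigl(-\frac{\mu_j^2}{4(1+s_j^2)}\Bigr)
\le\exp\Bigl(-\sum_j\frac{(s_j-1)^2+\mu_j^2}{4(1+s_j^2)}\Bigr)\le e^{-w^2/36}.
\]
If instead some $s_j>\sqrt{8w}/\eta$, let $A_H$ be the event that coordinate $j$ exceeds $\sqrt{8w}$ in absolute value. Then $P_0^n(A_H)\le e^{-4w}$ and $H(A_H^c)\le2\sqrt{8w}/(\sqrt{2\pi}s_j)\le\eta$.
\end{proof}

Now take a mixture of at most $e^w$ components. Let $\hat P_1$ collect the near components. Let $\hat P_2$ collect the restriction of every other component $H$ to $A_H$, and let $\hat P_3$ be the remainder. The union of the events $A_H$ has reference probability at most $e^{-3w}$, and $\hat P_3$ has mass at most $\eta$. This proves the proposition.\qed

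\section{Proof of Proposition~\ref{prop:hmm}}\label{app:hmm}

The density of $P_+$ with respect to $P_0$ is $J/\lambda$. Collisions are pairwise independent under $P_0$, so $\chi^2(P_+\|P_0)\le1/\lambda\le2\delta^2$. For the rest, we cut the network into independent pieces and show that accidental collisions between pieces behave like a Poisson variable. The argument is in the spirit of the rectangle bounds for set disjointness (Babai, Frankl, and Simon, 1986) and for gap Hamming distance (Chakrabarti and Regev, 2012).

Let $\kappa:=w^{-18}$. A distribution on strings over $[q]$ is \emph{flat} if it is constant on a set of \emph{frozen} coordinates, and every assignment to any $j$ other coordinates has probability at most $(e^\kappa/q)^j$. A product of flat distributions is flat.

\subsection{Collisions between independent pieces}

\begin{lemma}\label{lem:poisson}
Partition the $nD$ coordinates into pieces of at most $\kappa D$ coordinates each. Let $H$ be a product of flat distributions on the pieces, with at most $\kappa D$ frozen coordinates in total. Then $H$ has phases $\theta_i=\omega(2J_i^0-1)$, where $J_i^0$ is the number of collisions among the frozen coordinates of block $i$.
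\end{lemma}
\begin{proof}
Fix $U$ and $\sigma$ as in \eqref{eq:phases}. All pairs and triples below lie within single blocks of $U$. Call a pair \emph{free} if its coordinates are unfrozen and belong to different pieces. Each block has at most $2\kappa D^2$ pairs that are not free. Such a pair collides with probability at most $e^{2\kappa}/q$, unless both its coordinates are frozen. Hence, with probability $1-O(\kappa\lambda)$, each block $i\in U$ has exactly $J_i^0+J_i'$ collisions, where $J_i'$ counts its colliding free pairs.

A \emph{matching} is a set of disjoint free pairs. For a matching $S$, let $\tau^S$ be the product of one factor $\tau_{\sigma_i}$ for each of its pairs, where $i$ is the block containing the pair. There are at most $(6q\lambda)^j/j!$ matchings of size $j$, so
\begin{equation}\label{eq:count}
\sum_{|S|=j}|\tau^S|q^{-j}\le12^j/j!.
\end{equation}
Define
\[ Z:=\sum_S\tau^S\,\mathbf 1\{\text{every pair of $S$ collides}\}. \]
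Let $G$ be the event that some triple of unfrozen coordinates carries a single symbol. Outside $G$, the colliding free pairs form a matching, and so $Z=\prod_{i\in U}e^{2\ii\sigma_i\omega J_i'}$.

Given a matching of size $j$, requiring a triple to agree adds two independent equalities, unless the triple contains a pair of the matching. There are at most $jD$ exceptional triples, and each adds one equality. Flatness and \eqref{eq:count} give
\[ \E\bigl[|Z|\mathbf 1_G\bigr]\le\sum_{j\ge0}\frac{12^j}{j!}e^{\kappa(2j+3)}\Bigl(\frac{D^3}{q^2}+\frac{jD}q\Bigr)=O(\lambda^2/D). \]
The term $j=0$ also bounds $\Pr[G]$.

Next we compute $\E Z$. Fix a matching $S$ of size $j$. Suppose piece $p$ contains $j_p$ of its endpoints, and let $\rho_p$ be the density of their joint law relative to the uniform law. Give each pair of $S$ an independent uniform symbol, and evaluate the $\rho_p$ at these symbols. Then
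\[ q^j\Pr[\text{every pair of $S$ collides}]=\E\prod_p\rho_p. \]
Flatness gives $0\le\rho_p\le e^{\kappa j_p}$. No pair lies inside a piece, so the arguments of each $\rho_p$ are independent and $\E\rho_p=1$. Since $\prod_pa_p\ge1-\sum_p(1-a_p)$ for $a_p\in[0,1]$,
\[ e^{2\kappa j}\ge\E\prod_p\rho_p\ge\E\prod_pe^{-\kappa j_p}\rho_p\ge1-\sum_p(1-e^{-\kappa j_p})\ge1-2\kappa j. \]
With \eqref{eq:count}, this yields $\E Z=\sum_S\tau^Sq^{-|S|}+O(\kappa)$.

The last sum factors over the blocks. In one block, $j$ independent uniformly random pairs are free and disjoint with probability $1-O(j\kappa+j^2/D)$. The number of matchings of size $j$ is $(q\lambda)^j/j!$ times this probability. The factor for block $i$ is therefore $e^{\lambda\tau_{\sigma_i}}+O(\kappa)$. Combining the estimates with the definition of $\zeta$, the error in \eqref{eq:phases} is $O(\kappa\lambda+\lambda^2/D)=O(w^{-16})$.
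\end{proof}

Given its planted pairs and symbols, $P_y$ satisfies the lemma with singleton pieces and $J_i^0=(1+y_i)/2$. Averaging shows that $P_y$ has phases $\omega y$.

\subsection{Decomposing a network}

The next lemma iterates a standard decomposition of monotone circuits (Raz and Yehudayoff, 2011; Martens and Medabalimi, 2014). The one after it follows G\"o\"os et al.\ (2016).

\begin{lemma}\label{lem:cut}
Let $\ell\ge1$ and $r:=2d/\ell+1$. A distribution on $[q]^d$ computed by a network with $K$ nodes is a mixture of at most $K^r$ distributions, each of which is a product over at most $r$ pieces of at most $\ell$ coordinates.
\end{lemma}
\begin{proof}
We work with unnormalized functions. If the root has scope larger than $\ell$, walk down from it, always choosing a child of largest scope. This reaches a node $v$ whose scope has size in $(\ell/2,\ell]$. Count $v$ as one of its own ancestors. At most one child of any product node is an ancestor of $v$, because the children have disjoint scopes.

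By induction over the ancestors of $v$, the root computes $f_vh+f'$. Here $f_v$ is the function at $v$, and $f'$ is obtained by setting $v$ to zero. The function $h$ is obtained by setting $v$ to one and deleting, at each sum node above $v$, the edges to children that are not ancestors of $v$. Thus $h$ is computed by a network with at most $K$ nodes on the coordinates outside the scope of $v$, while $f'$ is zero or is computed by a network with fewer nodes.

Repeating this on $f'$ writes the root as a sum of at most $K$ terms $f_vh$. Now recurse on each $h$. Every level removes more than $\ell/2$ coordinates, so there are at most $2d/\ell$ levels. Finally, normalize the factors of each nonzero term.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $Q$ be a nonnegative measure on strings over $[q]$ whose density relative to the uniform law is at most $e^\Lambda$. Apart from a nonnegative remainder of mass at most $e^{-w}$, it is a nonnegative combination of flat distributions with at most $(\Lambda+w)/\kappa$ frozen coordinates each.
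\end{lemma}
\begin{proof}
While the remaining mass exceeds $e^{-w}$, normalize it to a distribution $Q'$, which has density at most $e^{\Lambda+w}$. Choose a largest set $I$, possibly empty, for which some value $a$ has $Q'(x_I=a)\ge(e^\kappa/q)^{|I|}$. The density bound gives $\kappa|I|\le\Lambda+w$. By maximality, $Q'$ conditioned on $x_I=a$ is flat with frozen set $I$. Remove this part and continue. The support shrinks at each step, so the process ends.
\end{proof}

Now let $\hat P$ have at most $e^w$ nodes. Apply Lemma~\ref{lem:cut} with $\ell=\kappa D$, so that $r\le3w^{19}$. Let $\Lambda:=w^{21}$, and let $A$ be the event that some factor of some term has density above $e^\Lambda$. Markov's inequality gives $P_0^n(A)\le re^{wr-\Lambda}\le e^{-3w}$.

Split each factor into the part where its density exceeds $e^\Lambda$ and the part where it does not. Apply Lemma~\ref{lem:flat} to the latter, and expand the products. Terms containing a high-density part are supported on $A$ and form $\hat P_2$. The other terms containing a remainder have total mass at most $re^{-w}\le\eta$ and form $\hat P_3$. Every remaining term is a multiple of a product of flat distributions with at most $r(\Lambda+w)/\kappa\le6w^{58}\le\kappa D$ frozen coordinates. These products have phases by Lemma~\ref{lem:poisson}, and they form $\hat P_1$.\qed

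\section{Proof of Proposition~\ref{prop:zk}}\label{app:zk}

The formula describes the transcript of a secure multiparty computation (Ishai et al., 2007) in which parties are repeatedly replaced by committees (Hirt and Maurer, 2000). Each committee uses packed secret sharing (Franklin and Yung, 1992), routing as in Damg{\aa}rd, Ishai, and Kr{\o}igaard (2010), and batch verification as in Beerliov\'a-Trub\'iniov\'a and Hirt (2008). Notation in this appendix is local.

We use two classical facts. First, every permutation of $\{0,1\}^j$ is a product of $2j-1$ efficiently computable layers, each of which exchanges some of the pairs that differ in one specified bit (Bene\v{s}, 1964). Second, over any field, a polynomial of degree $O(\ell)$ can be evaluated at $O(\ell)$ fixed points by an efficiently constructible arithmetic circuit of size $O(\ell\log^3\ell)$ (von zur Gathen and Gerhard, 2013, Chapters 8 and 10).

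\subsection{Systems of parties}

Let $\ell\ge2$ be a power of two, and let $\F$ be the field with $16\ell$ elements. Fix disjoint sets $H,E\subset\F$ with $|H|=\ell$ and $|E|=8\ell$, and identify $H$ with $\{0,1\}^{\log_2\ell}$. A \emph{gate} is an equation
\[ q_1ab+q_2a+q_3b+q_4c+q_5=0 \]
in variables $a,b,c$ over $\F$, with constants $q_1,\dotsc,q_5$.

A \emph{system} consists of parties and variables, with each variable held by one or two parties. Each party has a list of gates on the variables it holds, and is \emph{violated} if one of them fails. The \emph{load} is the largest number of gates and variables of any party. The \emph{degree} is the largest number of other parties with which a party shares variables. A system has \emph{strength} $g$ for $\varphi$ if the following hold.
\begin{itemize}
\item If $\varphi$ is unsatisfiable, every assignment violates at least $g$ parties.
\item If $\varphi$ is satisfiable, there is a random \emph{honest} assignment satisfying all gates, such that the variables held by any set of fewer than $g$ parties can be sampled exactly in polynomial time from $\varphi$.
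\end{itemize}
A single party that checks $\varphi$ with $O(m)$ gates has strength $1$.

\subsection{Replacing parties by committees}

\begin{lemma}\label{lem:split}
Suppose a system has strength $g$, degree $O(\ell)$, and load $S$, where $S,\ell\le\poly(m)$. In polynomial time one can construct a system of strength $\ell g$ with $8\ell$ times as many parties, degree larger by at most $8\ell$, and load $O((S/\ell+\ell)\log^4m)$.
\end{lemma}
\begin{proof}
\emph{Step 1: packets.} Group the variables by their set of holders. Pad each group with variables whose honest value is zero, and cut it into \emph{packets} of $\ell$ variables indexed by $H$. Each party now holds $O(S+\ell^2)$ variables. We replace its gates by constraints of two kinds:
\begin{itemize}
\item[(i)] a gate on $a(h),b(h),c(h)$ for every $h\in H$, where $a,b,c$ are packets and the constants $q_j(h)$ may depend on $h$;
\item[(ii)] $a(h)=b(\pi h)$ for every $h\in H$, where $\pi$ is the identity or flips one specified bit.
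\end{itemize}
To do so, add private packets holding copies of the arguments of the gates, with $\ell$ gates to each triple of packets. The gates then have kind (i). Arrange the party's packets in an array $v$ whose length is a power of two. The copies are correct exactly when $v$ is invariant under a permutation whose cycles list the copies of each variable. Route this permutation in $O(\log m)$ layers. For each layer, add an array equal to the current one with the specified index bit flipped, using (ii). Then add an array that selects between the two, using (i). Finally, equate the last array with $v$.

Each party now has $O((S/\ell+\ell)\log m)$ packets and constraints. Its original gates hold exactly when the added packets can be filled in to satisfy the constraints, and this can be done efficiently.

\smallskip\emph{Step 2: shares.} Replace each party $p$ by parties $(p,e)$ for $e\in E$. Replace each packet $a$ by \emph{shares} $a_e$, where $a_e$ is held by $(p,e)$ for each holder $p$ of $a$. The honest shares are the values on $E$ of a uniformly random polynomial of degree less than $3\ell$ that equals $a$ on $H$, chosen independently for each packet. Any $2\ell$ of them are independent and uniform, whatever the value of $a$.

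For each $p$ we list \emph{claims} $u\in V$. Here $V$ is a linear space, $u=(u_e)_{e\in E}$, and party $(p,e)$ computes $u_e$ with $O(1)$ gates.
\begin{itemize}
\item For each packet $a$, the shares $u_e=a_e$ are the values of a polynomial of degree less than $3\ell$.
\item For each constraint (i), extend the $q_j$ to polynomials of degree less than $\ell$. The quantities $u_e=q_1(e)a_eb_e+q_2(e)a_e+q_3(e)b_e+q_4(e)c_e+q_5(e)$ are the values of a polynomial of degree less than $7\ell$ that vanishes on $H$.
\item For each constraint (ii), the pairs $u_e=(a_e,b_e)$ are the values of polynomials $(A,B)$ of degree less than $3\ell$ with $A(h)=B(\pi h)$ on $H$.
\end{itemize}
Honest shares satisfy all the claims. Only $O(\log\ell)$ different spaces occur.

\smallskip\emph{Step 3: checks.} Group the claims of $p$ that have the same space $V$ into batches $(u^h)_{h\in H}$, padding with zero vectors. For each batch, add variables $W_{e,e'}$ for $e,e'\in E$, held by $(p,e)$ and $(p,e')$. For the third kind of claim these are pairs of variables. Party $(p,e)$ makes two checks.
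\begin{itemize}
\item \emph{Row:} some polynomial of degree less than $2\ell$ takes the value $u_e^h$ at each $h\in H$ and the value $W_{e,e'}$ at each $e'\in E$.
\item \emph{Column:} the vector $(W_{e',e})_{e'\in E}$ belongs to $V$.
\end{itemize}
For the honest assignment, choose a uniformly random polynomial $W(z)$ of degree less than $2\ell$ with coefficients in $V$, subject to $W(h)=u^h$ on $H$. Set $W_{e,e'}:=W(e')_e$.

Each check takes $O(\ell\log^3\ell)$ gates, with private variables for the coefficients of the polynomials and for the steps of their evaluation. The honest values of these variables are efficiently determined by the party's other variables. There are $O((S/\ell^2+1)\log m)$ batches for each $p$. This gives the stated load, and the degree bound is immediate.

\smallskip\emph{Soundness.} Suppose an assignment violates fewer than $\ell g$ new parties. Call $p$ \emph{good} if fewer than $\ell$ of the parties $(p,e)$ are violated. Fewer than $g$ old parties are not good. Decode each packet as the restriction to $H$ of a polynomial of degree less than $3\ell$ that agrees with at least $7\ell$ of its shares. Such a polynomial is unique if it exists. Otherwise, decode the packet as zero.

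Fix a good $p$, and let $G\subseteq E$ index its unviolated parties, so $|G|>7\ell$. In any batch, choose $2\ell$ columns indexed by $G$. They lie in $V$, so the polynomial $W(z)$ of degree less than $2\ell$ that interpolates them has coefficients in $V$. The row checks give $W(h)_e=u_e^h$ for all $e\in G$. Thus every claimed vector agrees on $G$ with a member of its space.

In particular, the packets of $p$ are decoded from polynomials that agree with their shares on $G$. Polynomials of degree less than $7\ell$ that agree on $G$ are equal, so the decoded packets satisfy all constraints (i) and (ii) of $p$. The decoded assignment therefore violates fewer than $g$ old parties, and $\varphi$ is satisfiable.

\smallskip\emph{Simulation.} Let $T$ be a set of fewer than $\ell g$ new parties, and let $T_p:=\{e:(p,e)\in T\}$. Call $p$ \emph{exposed} if $|T_p|\ge\ell$. Fewer than $g$ parties are exposed, so the old simulator can sample their variables. From these, honestly generate their added packets, all shares of their packets, and their checks.

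If a packet has no exposed holder, then $T$ holds fewer than $2\ell$ of its shares. Sample them independently and uniformly. We now have, with the correct joint law, every share and every value $u_e^h$ held by $T$.

It remains to simulate the batches of each unexposed $p$. Extend $T_p$ to a set $T'\subset E$ of size $\ell$. Conditionally on all shares, the vectors $W(e')$ for $e'\in T'$ are independent and uniform in $V$, independently across batches. Sampling them gives the required columns. For $e\in T_p$, interpolate row $e$ from the $2\ell$ values $u_e^h$ ($h\in H$) and $W(e')_e$ ($e'\in T'$). The remaining private variables are determined by these values.
\end{proof}

\subsection{The Boolean formula}\label{app:finish}

Fix an integer $R$ with $1/(R+1)<\alpha$, and let $\ell$ be the least power of two with $\ell^{R+1}\ge m$. Apply Lemma~\ref{lem:split} $R$ times to the one-party system. The result has $(8\ell)^R$ parties, load $\ell\polylog m$, and strength $\ell^R\ge\lceil m^{1-\alpha}\rceil$.

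Write the field elements in binary. Express each gate by $\polylog m$ clauses, with auxiliary bits that are efficiently determined by its arguments. The formula has at most $m\polylog m$ variables and clauses, and each variable occurs at most $\ell\polylog m\le m^\alpha$ times. Add unused variables with honest value $+1$ if needed to ensure $n\ge m$. Every violated party has a violated clause of its own, which gives the first claim of Proposition~\ref{prop:zk}. Every honest bit is an efficient function of the variables of one party, which gives the second.\qed

\smallskip\noindent{\bf On equal weights}.
In Theorem~\ref{thm:np}, $t$ is constant and no bound on $\Delta$ is needed. It therefore suffices to apply Lemma~\ref{lem:split} once, with a constant $\ell>t$ and a fixed satisfying assignment of $\varphi$. Each honest bit then depends on constantly many random bits. For a suitable constant $r$, drawing the random bits from an $r$-wise independent sample space of size $m^{O(r)}$ preserves all marginals on $t$ variables. Use the resulting equally weighted assignments in place of $\nu'$, and take $w$ at least as large as this sample space. The rest of the proof is unchanged.

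\end{document}
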